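# TREE POTENTIALS AND MINIMUM COST INTEGER MULTIFLOWS IN PLANE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum cost *integer* multiflow problem in an undirected network whose supply graph $G$ and commodity graph $H$ have a planar union. For a fixed number of commodities, Sebő showed that feasibility can be decided in polynomial time. We prove that under the same assumptions a solution of minimum cost can be found in polynomial time, with capacities, demands and nonnegative costs given in binary. The same holds for the minimum cost maximum integer multiflow problem. Any number of commodities is allowed, provided that they form a fixed number of bundles, a bundle being a path in the dual graph.

When all commodity edges lie in one face of $G$ and the demands are prescribed, we show that the fractional problem has a half-integral optimal solution whenever it is feasible. The integer problem, with an unbounded number of commodities, is strongly NP-hard even in this case. It follows that finding vertex-disjoint paths of minimum total length is NP-hard in planar graphs with all terminals on one face, when the number of paths is part of the input.

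The proofs replace multiflows by potentials on the faces that take values in a tree.

## 1. Introduction

All graphs are finite and undirected, and may have parallel edges. We write $VG$ and $EG$ for the vertex-set and the edge-set of $G$, and $g(S)$ for the sum of a function $g$ over a set $S$.

A *network* consists of a connected *supply graph* $G$, a loopless *commodity graph* $H$ on the same vertices, *capacities* $c:EG\to\mathbb Z_+$ and *costs* $a:EG\to\mathbb Z_+$. A *multiflow* $f$ assigns, for each commodity $h=st\in EH$, nonnegative weights to the $s-t$ paths of $G$. The sum of these weights is denoted by $v_f(h)$. The total weight $\zeta^f(e)$ of the paths through an edge $e$ must satisfy

$$\zeta^f(e)\le c(e)\qquad\text{for all } e\in EG. \tag{1.1}$$

The *cost* of $f$ is $a_f:=\sum_e a(e)\zeta^f(e)$. Given bounds $r^-,r^+:EH\to\mathbb Z_+$ and rewards $p:EH\to\mathbb Z$, our problem is:

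(1.2) *among the integer multiflows $f$ with $r^-\le v_f\le r^+$, find one that minimizes $a_f-\sum_h p(h)v_f(h)$, or report that there is none.*

When $r^-=r^+$, we call (1.2) the *demand problem*. Taking $r^-=0$ and large constant $r^+$ and $p$ gives the minimum cost maximum integer multiflow problem.

Costs are well understood for maximum multiflows when $H$ is a complete graph on a set of terminals. The fractional problem then has a half-integral optimal solution [Ka1], which can be found by the scaling algorithms of Goldberg and Karzanov [GK] or of Hirai [Hi]. The integer problem is treated in [Ka2]. For general $H$, half-integrality fails.

We allow an arbitrary $H$ and assume instead that the network is *plane*: the union $G+H$ is embedded in the sphere. The known results for this class concern the demand problem without costs. Seymour [Sey] proved that a feasible instance has a half-integral solution. Deciding whether it has an integer solution is NP-complete [MP]. On the other hand, the following holds.

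**Theorem** [Seb]. *For plane networks with a fixed number of commodities, the existence of an integer solution to the demand problem can be decided in polynomial time.*

Planarity of $G$ alone is not enough here. Two crossing commodities on one face already make the question NP-complete [Na].

Our main result extends Sebő's theorem to costs. Let $K$ be the planar dual of $G+H$. We call its vertices *nodes*, and give its edges the same names as in $G+H$. A *bundle* is either a single commodity, or a set of commodities with $r^-=r^+$ that forms a simple path in $K$. For example, a sequence of nested commodities on one face, with no others among them, is a bundle.

**Theorem 1.** *Let a plane network be given with a partition of $EH$ into $k$ bundles. Then (1.2) can be solved in time $m^{O(k^2)}L^{O(1)}$, where $m=|EG|+|EH|$ and $L$ is the binary length of the input. This remains true if some specified vertices, not incident with $EH$, may carry at most one unit of flow each.*

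In particular, (1.2) is solvable in polynomial time for plane networks with a fixed number of commodities.

A plane network is called a *one-face network* if all commodity edges are drawn in the same face of $G$. The next two theorems allow any number of commodities.

**Theorem 2.** *If the demand problem for a one-face network has a fractional solution, then some fractional solution of minimum cost is half-integral, and one can be found in polynomial time.*

**Theorem 3.** (i) *The demand problem for one-face networks is strongly NP-hard.*

(ii) *The following problem is NP-hard: given a plane graph and any number of terminal pairs, all on one face, join the pairs by vertex-disjoint paths with as few edges in total as possible.*

The problem in (ii) is known to be polynomially solvable when the pairs are nested [HP], when no two are nested [BNZ], and when their number is fixed [DIKM]; see [CS] for a case with two faces. To our knowledge, its complexity in general was open. Theorem 1 contains the first and third of these cases. Zhao and Xiao [ZX] recently solved the minimum length problem for a fixed number of paths in arbitrary undirected graphs. In the language of (1.2), their result requires a bounded *total demand*, whereas in Theorem 1 the demands may be exponentially large.

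Our method starts from the dual solutions used in [GK]. Such a solution places each vertex in a star, with one leg for each terminal. In a plane network, objects of the same kind on the *faces* describe the *primal* solutions, once the star is replaced by an arbitrary tree. (Schrijver [Sc] used face potentials in a free group to decide the existence of disjoint paths.) For a given tree, there is an optimal potential that is half-integral, and a best integral potential is obtained by rounding it. These two facts are instances of Hirai's theory [Hi], and we include short proofs.

Two new steps then give Theorem 1. First, the obstructions to rounding are confined to $O(k^2)$ faces, which we call forks. This makes it possible to round optimally by a method developed for stable sets in embedded graphs [C+, FKM]. Second, although the tree is unknown, only $m^{O(k^2)}$ trees need to be tried.

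Section 2 introduces tree potentials and proves Theorem 2. Section 3 reduces the problem for a given tree to a binary problem with few odd faces, and Section 4 solves that problem. Section 5 finds the tree and completes the proof of Theorem 1. Theorem 3 is proved in Section 6.

## 2. Tree potentials

A *metric tree* $T$ is a finite tree with nonnegative edge lengths, whose edges are viewed as line segments. Edges of length zero are tacitly contracted. We denote the distance in $T$ by $d$, and the path between points $P$ and $Q$ by $[P,Q]$.

If $P\in[A_1,A_2]$ and $Q\in[B_1,B_2]$, then

$$d(P,Q)=\max_{i,j}\big(d(A_i,B_j)-d(A_i,P)-d(B_j,Q)\big). \tag{2.1}$$

Indeed, "$\ge$" is the triangle inequality. For equality, choose $j$ with $Q\in[P,B_j]$, and then $i$ with $P\in[A_i,B_j]$.

Suppose we are given a connected graph $K$, functions $c,a:EK\to\mathbb Z_+$, a nonempty set $Z\subseteq VK$, and a mapping $z:Z\to VT$. For $x:VK\to T$ and $e=uv\in EK$, put $\ell_x(e):=d(x_u,x_v)$, and call $[x_u,x_v]$ the *image* of $e$.

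**Definition 2.1.** A mapping $x:VK\to T$ is a *potential* if it agrees with $z$ on $Z$ and $\ell_x\le c$. Its *cost* is $a\ell_x:=\sum_e a(e)\ell_x(e)$.

When the lengths are integers, $T$ is divided into unit segments, whose ends we call *whole points*. A mapping $x$ is *integral* if all its values are whole points. It is *half-integral* if they are whole points or midpoints of unit segments.

Now return to a plane network with $k\ge1$ bundles, and let $K$ be its dual. Since $G$ is connected, $EH$ is a forest in $K$. Put $c(h):=r^+(h)$ and $a(h):=0$ for $h\in EH$. Let $Z$ be the set of end nodes of the bundles, so $|Z|\le2k$.

**Definition 2.2.** A *shape* is a tree $S$ with at most $4k$ vertices, together with a mapping $z:Z\to VS$, such that the paths $S_B$ partition $ES$. Here $S_B$ joins the images of the two ends of the bundle $B$. Lengths $w:ES\to\mathbb R_+$ are *admissible* if $r^-(B)\le w(S_B)\le r^+(B)$ for all $B$. The resulting metric tree is denoted by $S_w$.

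There are $k^{O(k)}$ shapes. Let $w$ be admissible and let $x$ be a potential in $S_w$. If $B=\{h\}$, then the image of $h$ is $S_B$. For any other bundle, the capacities of its edges add up to $w(S_B)$. Hence $\ell_x(h)=r^+(h)$ for $h\in B$, and the images of these edges partition $S_B$. Thus

(2.2) the images of the commodities partition $S_w$; we have $r^-\le\ell_x\le r^+$ on $EH$; and $\pi(w):=\sum_h p(h)\ell_x(h)$ is an affine function of $w$ alone.

**Statement 2.3.** (i) *Given a shape, admissible integer lengths and an integral potential $x$, one can find in polynomial time an integer multiflow $f$ with $v_f=\ell_x$ on $EH$ and $\zeta^f\le\ell_x$ on $EG$.*

(ii) *For each integer multiflow $f$ with $r^-\le v_f\le r^+$, there are a shape, admissible integer lengths and an integral potential $x$ with $\ell_x=v_f$ on $EH$ and $\ell_x\le\zeta^f$ on $EG$.*

*Proof.* (i) Cut $S_w$ into segments at its vertices and at the points $x_u$. For each segment, the edges whose images contain it form a cut of $K$, and hence an Eulerian subgraph of $G+H$. By (2.2), this subgraph contains exactly one commodity $st$, so it contains an $s-t$ path of $G$. Give this path a weight equal to the length of the segment.

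(ii) Each unit of $f$, closed up by its commodity edge, is a circuit of $G+H$. So $f$ gives a family of cuts $\delta(X)$ of $K$, each containing exactly one commodity. We uncross this family in the standard way. Suppose that $X$ and $Y$ cross, and let $h$ and $h'$ be the commodities in $\delta(X)$ and $\delta(Y)$.

If $h\ne h'$, we may assume, after complementing, that $Y$ contains both ends of $h$ and $X$ contains both ends of $h'$. Replace $X,Y$ by $Y-X$ and $X-Y$. If $h=h'$, we may assume that $h$ has an end in $X\cap Y$. Replace $X,Y$ by $X\cap Y$ and $X\cup Y$.

In both cases the new cuts meet $EH$ in exactly $h$ and $h'$, respectively. No pair of nodes is separated by more cuts than before, and the sum of $|X|\cdot|VK-X|$ over the family decreases. So we arrive at a family without crossings.

Such a family has a tree representation [EG]. This consists of a tree with one unit edge for each cut, and a mapping $x$ from $VK$ to its vertices, such that a cut separates $u$ and $v$ exactly when its edge lies on $[x_u,x_v]$. The images of the commodities partition this tree. Therefore each bundle is mapped to a walk without repeated edges, that is, to a path, and every leaf lies in $x(Z)$. Suppressing the vertices of degree two outside $x(Z)$ gives the required shape. •

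Thus (1.2) is equivalent to the following problem:

(2.3) *minimize $a\ell_x-\pi(w)$ over all shapes, admissible integer lengths $w$, and integral potentials $x$.*

**Statement 2.4.** *For a given shape, a pair $(x,w)$ minimizing $a\ell_x-\pi(w)$ without the integrality requirements can be found in polynomial time, if a feasible pair exists. So can a minimum cost potential in a given metric tree.*

*Proof.* Solve the linear program that minimizes $a\mu-\pi(w)$ over admissible $w$ and semimetrics $\mu$ on $VK$, subject to $\mu\le c$ on $EK$ and $\mu(u,v)=d(z_u,z_v)$ for $u,v\in Z$. The last condition is linear in $w$. For a given tree, keep $w$ constant. Every potential yields a feasible $\mu$.

Conversely, given $\mu$, start with $x=z$ and place the other nodes one at a time, maintaining $d(x_u,x_v)\le\mu(u,v)$. To place $v$, consider the balls of radius $\mu(u,v)$ about the points $x_u$ already chosen. They are pairwise intersecting subtrees, so they have a common point. Take the common point nearest to a fixed vertex. This choice introduces no new denominators. •

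**Statement 2.5.** *If $T$ has integer lengths and a potential exists, then some minimum cost potential is half-integral, and one can be found in polynomial time.*

*Proof.* Let $x$ have minimum cost, and let $0<\theta<\frac12$. If $x_u$ is at distance less than $\theta$ from a whole point, move it to that point. Otherwise move it to the midpoint of its unit segment. On every unit segment, oriented either way, this is the same nondecreasing map $\rho:[0,1]\to\{0,\frac12,1\}$. It satisfies $\rho(1-t)=1-\rho(t)$, and the mean of $\rho(t)$ over $\theta$ is $t$.

The distance between two points is either $|t-t'|$ or $t+N+t'$, where $t,t'\in[0,1]$ and $N\in\mathbb Z_+$. It becomes $|\rho(t)-\rho(t')|$ or $\rho(t)+N+\rho(t')$, respectively. The new distance is at most the old one rounded up, and its mean equals the old one. So each $\theta$ gives a potential, and the mean cost is $a\ell_x$. There are at most $|VK|+1$ different outcomes; choose the cheapest. •

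Consider now the demand problem for a one-face network. Here $EH$ is connected in $K$, so it forms a tree. Let $T$ be this tree with the demands as lengths, let $Z$ be its node-set, and let $z$ be the identity.

Apply Statement 2.3 with each commodity as a bundle. In part (ii), every path of $T$ is mapped to a path of the same length, so the tree constructed there is isometric to $T$. Hence

(2.4) the minimum cost of an integer solution to the demand problem for a one-face network equals the minimum cost of an integral potential in $T$.

*Proof of Theorem 2.* The fractional problem is a linear program, so it has a rational optimal solution $f$. Clearing denominators and applying (2.4), we obtain a potential in $T$ of cost at most $a_f$. Statement 2.5 therefore finds a half-integral potential of cost at most $a_f$. Double all capacities and demands, apply Statement 2.3(i), and halve the resulting multiflow. •

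## 3. Rounding and forks

In this section and the next we prove the following result.

**Theorem 3.1.** *Let $K$ be a connected plane graph with at most $m$ edges, $m\ge2$, and let $T$ have integer lengths. In time $m^{O(|Z|\,|VT|)}L^{O(1)}$, one can find an integral potential of minimum cost or determine that none exists.*

Loops of $K$ can be deleted. We may also assume that $a$ is positive, because an integral potential that is optimal for the costs $(c(EK)+1)a+1$ is optimal for $a$.

Put $M:=1+2\sum_e a(e)c(e)$, and define

$$\psi_e(t):=a(e)t+M\max\{0,\,t-c(e)\},\qquad \Psi(x):=\sum_e\psi_e(\ell_x(e)). \tag{3.1}$$

Each $\psi_e$ is convex, nondecreasing, and linear between consecutive integers. A half-integral mapping that violates a capacity has a larger value of $\Psi$ than any potential.

If there is no potential, we stop. Otherwise fix a potential $x$ as in Statement 2.5. It minimizes $\Psi$ among the half-integral mappings that agree with $z$. An integral mapping $y$ is a *rounding* of $x$ if $d(x_u,y_u)\le\frac12$ for all $u$.

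**Statement 3.2** (cf. [Hi]). *If an integral potential exists, then some integral potential of minimum cost is a rounding of $x$.*

*Proof.* Among the optimal integral potentials, choose $y$ with $\sum_u d(x_u,y_u)$ minimum. Suppose that $\Delta:=\max_u d(x_u,y_u)\ge1$, and let $U$ be the set of nodes attaining this maximum. For all $u\in U$, move $x_u$ a distance $\frac12$ towards $y_u$, and move $y_u$ a distance $1$ towards $x_u$. Call the resulting mappings $x'$ and $y'$. We assert that for each edge $e=uv$,

$$\big[\psi_e(\ell_{y'}(e))-\psi_e(\ell_y(e))\big]+2\big[\psi_e(\ell_{x'}(e))-\psi_e(\ell_x(e))\big]\le0. \tag{3.2}$$

This is trivial if $u,v\notin U$.

*Case 1.* $u,v\in U$. Let two points travel at unit speed from $x_u$ to $y_u$ and from $x_v$ to $y_v$. By (2.1), their distance is a convex function of time, and so is $\psi_e$ of their distance. Inequality (3.2) says that the mean slope of this function on $[0,\frac12]$ is at most its mean slope on $[\Delta-1,\Delta]$.

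*Case 2.* $u\in U$ and $v\notin U$, so that $d(x_v,y_v)\le\Delta-\frac12$. The length $D:=\ell_x(e)$ changes by $\pm\frac12$, and $D':=\ell_y(e)$ changes by $\pm1$. If both decrease, (3.2) is clear.

Suppose that $D$ increases. Then $x_u\in[x_v,y_u]$, so $d(x_v,y_u)=D+\Delta$. It follows that $D'\ge D+\frac12$. Also $y_v$ lies in the same component of $T-y_u$ as $x_v$, so $D'$ decreases. Now (3.2) holds because the slope of $\psi_e$ on $[D,D+\frac12]$ is at most its slope on $[D'-1,D']$.

If $D'$ increases, then in the same way $D\ge D'+\frac12$ and $D$ decreases. The slope on $[D',D'+1]$ is at most the slope on $[D-\frac12,D]$, which again gives (3.2).

Summing (3.2) and using $\Psi(x')\ge\Psi(x)$, we get $\Psi(y')\le\Psi(y)$. This contradicts the choice of $y$. •

Fix a vertex $b$ of $T$. The *attachment* at $b$ of a node $u$ with $x_u\ne b$ is the component of $T-b$ that contains $x_u$. A *cluster* is a maximal connected set of nodes of $K$ with the same attachment. We have:

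(3.3) every cluster meets $Z$.

For otherwise we could move all nodes of the cluster to $b$. The edges inside the cluster would get length zero, and those leaving it would become strictly shorter. Since $K$ is connected and $a>0$, the cost would decrease.

We may assume that some $x_u$ is a midpoint. Extend the attachments to the nodes placed at $b$, one node at a time, by copying the attachment of a neighbor that already has one. This creates no new clusters. A face of $K$ is called a *fork* at $b$ if its nodes have at least three different attachments at $b$.

**Statement 3.3.** *There are at most $2|Z|$ forks at each vertex $b$ of $T$.*

*Proof.* By (3.3), the number $N$ of clusters is at most $|Z|$. Inside each of the $q$ forks, put a new node and join it to three different clusters. Contract the clusters, and delete the remaining edges of $K$. The result is a simple bipartite planar graph, so $3q\le2(N+q)$. •

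Choose a root in $VT$. For $e=uv$, put $\sigma_b(e):=-1$ if $u$ and $v$ have different attachments at $b$ and neither attachment contains the root. Put $\sigma_b(e):=1$ otherwise. Define the *sign* of $e$ by
$$\sigma(e):=\prod_{b\in VT}\sigma_b(e).$$
A face is *odd* if the product of the signs along its boundary walk is $-1$, and *even* otherwise.

If a face is not a fork at $b$, then the attachment changes an even number of times along its boundary, always between the same two values. The product of $\sigma_b$ along it is therefore $1$. So every odd face is a fork at some vertex, and

(3.4) there are at most $2|Z||VT|$ odd faces.

A rounding $y$ is described by a vector $\xi\in\{-\frac12,\frac12\}^{VK}$. If $x_u$ is a midpoint, then $\xi_u$ is its displacement away from the root. The other coordinates are ignored. Direct the edges arbitrarily, and for $e=(u,v)$ put
$$\partial\xi(e):=\xi_u-\sigma(e)\xi_v .$$

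Suppose that $x_u$ and $x_v$ are both midpoints. Then $\sigma(e)=-1$ exactly when neither of them lies between the other and the root. Hence $\ell_y(e)=|\partial\xi(e)|$ if $x_u=x_v$. Otherwise $\ell_y(e)=\ell_x(e)\pm\partial\xi(e)$, with a sign independent of $\xi$. In both cases $\psi_e(\ell_y(e))$ is a convex function of $\partial\xi(e)\in\{-1,0,1\}$.

The term of any other edge depends on at most one coordinate, so it is affine. Thus, up to an additive constant, $\Psi(y)$ equals

$$\Phi(\xi)=\sum_{u\in VK}\lambda_u\xi_u+\sum_{e\in EK}\max\{\alpha_e\,\partial\xi(e),\ \beta_e\,\partial\xi(e)\}, \tag{3.5}$$

for easily computed rationals $\lambda_u$ and $\alpha_e\le\beta_e$.

By Statement 3.2, a minimizer of $\Phi$ gives an optimal integral potential if one exists. So Theorem 3.1 follows from (3.4) and Lemma 4.1 below.

## 4. Binary problems with few odd faces

The next lemma adapts the method of Conforti et al. [C+]. The corresponding result for stable sets in plane graphs with few odd faces is due to Fiorini, Kober and McFarland [FKM]. We give a direct proof in the form that we need.

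**Lemma 4.1.** *Let $K$ be a connected loopless plane graph with at most $m$ signed edges and $q$ odd faces. A function of the form (3.5) can be minimized over $\{-\frac12,\frac12\}^{VK}$ in time $m^{O(q+1)}L^{O(1)}$.*

*Proof.* We regard $\Phi$ as a convex, positively homogeneous function on $\mathbb R^{VK}$. Applying an odd nondecreasing function to all coordinates of $\xi$ never reverses the sign of $\partial\xi(e)$. Hence $\Phi$ is additive on vectors obtained from the same $\xi$ in this way. In particular, writing $\bar\xi:=\frac12\operatorname{sign}\xi$, we have

$$\Phi(\xi)=\Phi(\bar\xi)+\Phi(\xi-\bar\xi)\qquad\text{for }\xi\in(\mathbb Z+\tfrac12)^{VK}. \tag{4.1}$$

(A) *Making $\Phi$ nonnegative* (cf. [NT]). Minimize $\Phi$ over the cube $[-\frac12,\frac12]^{VK}$ by linear programming, and let $\eta$ be a minimizer. For $0<\theta<\frac12$, let $\eta^\theta_u$ be $\frac12\operatorname{sign}\eta_u$ if $|\eta_u|>\theta$, and $0$ otherwise. By additivity, $\Phi(\eta)$ is the mean of $\Phi(\eta^\theta)$. So we may assume that all coordinates of $\eta$ are $0$ or $\pm\frac12$.

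Take any $\xi\in\{\pm\frac12\}^{VK}$, and write $\xi+2\eta=\xi'+2\eta'$, where $\xi'=\frac12\operatorname{sign}(\xi+2\eta)$. Then $\xi'$ agrees with $\eta$ on the support of $\eta$, and $\eta'$ lies in the cube. By (4.1),
$$\Phi(\xi')+2\Phi(\eta')=\Phi(\xi+2\eta)\le\Phi(\xi)+2\Phi(\eta),$$
so $\Phi(\xi')\le\Phi(\xi)$. We may therefore fix $\xi_u=\eta_u$ on the support of $\eta$.

After this substitution, each edge term with a fixed end is affine on the cube. Up to a constant, we again have a function of the form (3.5), which does not depend on the fixed coordinates. Call it $\Phi$. It is minimized over the cube at $0$, so $\Phi\ge0$ everywhere. By (4.1), it now suffices to minimize $\Phi$ over $(\mathbb Z+\frac12)^{VK}$ and then pass to $\bar\xi$.

(B) *Moving the costs to the edges.* Since $\Phi\ge0$, l.p. duality gives numbers $\gamma_e\in[\alpha_e,\beta_e]$ such that $\sum\lambda_u\xi_u+\sum\gamma_e\partial\xi(e)=0$ for all $\xi$. Hence
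$$\Phi(\xi)=\sum_e\nu_e(\partial\xi(e)),\qquad\text{where }\ \nu_e(t):=\max\{(\alpha_e-\gamma_e)t,\ (\beta_e-\gamma_e)t\}\ge0 .$$

(C) *Describing the vectors $\partial\xi$.* For each face $F$, choose a node $u_F$ on it. Substituting successively along the boundary walk of $F$ gives a linear form $A_F(g)=\sum\pm g(e)$, with one term for each edge occurrence in the walk. It satisfies $A_F(\partial\xi)=0$ if $F$ is even, and $A_F(\partial\xi)=2\xi_{u_F}$ if $F$ is odd.

Fix a spanning tree of $K$ and a node $o$. Substituting along the tree path from $u$ to $o$ gives an identity $\xi_u=\varepsilon_u\xi_o+B_u(\partial\xi)$, where $\varepsilon_u=\pm1$ and $B_u$ has coefficients $0,\pm1$. So if $\xi_o=\tau$, then $g=\partial\xi$ satisfies

$$A_F(g)=0\ \text{ for even }F;\qquad A_F(g)-2B_{u_F}(g)=2\varepsilon_{u_F}\tau\ \text{ for odd }F. \tag{4.2}$$

Conversely, let $\tau=\pm\frac12$, and let $g$ be an integer solution of (4.2). Put $\xi_u:=\varepsilon_u\tau+B_u(g)\in\mathbb Z+\frac12$. Then $g-\partial\xi$ vanishes on the spanning tree, and $A_F(g-\partial\xi)=0$ for every face $F$. The support of $g-\partial\xi$ is a forest in the dual of $K$. If it were nonempty, the equation for one of its leaves would have exactly one nonzero term. Hence $g=\partial\xi$.

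It remains to minimize $\sum\nu_e(g(e))$ over $\tau=\pm\frac12$ and the integer solutions of (4.2). By (A), the minimum is attained with $g\in\{-1,0,1\}^{EK}$.

(D) *A shortest path problem.* Write (4.2) as $Ag=0$, $A'g=b_\tau$. Each column $A_e$ has $\ell_1$-norm at most $2$. The matrix $A'$ has $q$ rows, and its entries lie in $[-4,4]$.

Form a digraph whose vertices are the pairs $(s,s')$ of integer vectors with $\|s\|_1\le2$ and $\|s'\|_\infty\le4m$. For each edge $e$ and each $\epsilon=\pm1$, draw an arc of length $\nu_e(\epsilon)$ from $(s,s')$ to $(s+\epsilon A_e,\ s'+\epsilon A'_e)$ whenever both are vertices. This digraph has size $m^{O(q+1)}$. A path from $(0,0)$ to $(0,b_\tau)$ gives a solution of (4.2), and by subadditivity of $\nu_e$ its cost is at most the length of the path.

Conversely, take an optimal $g\in\{-1,0,1\}^{EK}$. The vectors $g(e)A_e$ with $g(e)\ne0$ sum to zero, and we order them as follows. If the current partial sum $s$ is zero, take any remaining vector. Otherwise, some remaining vector has a sign opposite to that of $s$ in some coordinate. Take this vector; adding it does not increase $\|s\|_1$. All partial sums then have norm at most $2$, so $g$ corresponds to a path whose length is the cost of $g$.

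Thus one shortest path computation solves the problem. •

This completes the proof of Theorem 3.1.

## 5. Finding the tree

The number of admissible integer vectors $w$ may be exponential in $L$. We now reduce it to $m^{O(k^2)}$ by a proximity argument in the spirit of [CGST].

**Lemma 5.1.** *Fix a shape, and let $(x^*,w^*)$ be optimal without the integrality requirements. If (2.3) has a feasible solution of this shape, then it has one that is optimal for this shape and satisfies $\|w-w^*\|_\infty\le m^{O(k)}$.*

*Proof.* Let $(y,w')$ be an optimal integer solution for the shape $S$. We may assume that $S$ has an edge. For $u\notin Z$, choose a path $R_u$ of $S$ that contains an edge on which $x^*_u$ lies and an edge on which $y_u$ lies. For $u\in Z$, let $R_u$ be the single vertex $z_u$.

Consider the pairs $(x,w)$ with $x_u\in R_u$ for all $u$. Such a pair is described by the vector $X=(t,w)$, where $t_u$ is the distance from $x_u$ to a chosen end of $R_u$. Its distance to the other end is then $w(R_u)-t_u$. By (2.1), for each non-loop edge $e=uv$, the length $\ell_x(e)$ is the maximum of four linear forms

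$$\pm t_u\pm t_v+(\text{a form in } w \text{ with coefficients in }\{-2,-1,0,1\}). \tag{5.1}$$

So the feasible vectors form a polyhedron $\mathcal Q$. It is given by the admissibility of $w$, the inequalities $0\le t_u\le w(R_u)$, and the upper bounds $c(e)$ on the forms (5.1). It contains the vector $X^*$ of $(x^*,w^*)$ and the vector of $(y,w')$. Its integer points are feasible for (2.3).

Denote the objective function by $J$. Among the optimal integer points of $\mathcal Q$, let $X$ be nearest to $X^*$ in the $\ell_1$-norm.

Let $\mathcal N$ consist of the coordinate functions, the linear forms in the constraints of $\mathcal Q$, and all differences of two forms (5.1) belonging to the same edge. Let $\mathcal C$ be the cone of vectors $Y$ such that, for each $\varphi\in\mathcal N$, the number $\varphi(Y)$ is zero or has the same sign as $\varphi(X^*-X)$. This cone is pointed. We first show:

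(5.2) each extreme ray of $\mathcal C$ contains a nonzero integer vector with entries of absolute value $m^{O(k)}$.

The line spanned by the ray is the solution set of some equations $\varphi=0$ with $\varphi\in\mathcal N$. After division by $2$ where necessary, each equation sets $\pm t_u\pm t_v$, or $t_u$, or $0$ equal to a form in $w$ with half-integer coefficients in $[-3,3]$.

Consider the graph on $VK$ formed by the equations of the first kind. Along a spanning forest, express each $t_u$ as $\pm t_o$ plus a form in $w$, where $o$ is the root of its component. These forms have half-integer coefficients of size $O(m)$. Each remaining equation sets $\kappa t_o$ equal to such a form, with $\kappa\in\{0,\pm1,\pm2\}$.

If some component has no equation with $\kappa\ne0$, then the line is spanned by a vector with $w=0$ and with entries $0,\pm1$. Otherwise every $t_u$ is a form in $w$ with coefficients in $\frac14\mathbb Z$ of size $O(m)$. What remains is a system in the fewer than $4k$ unknowns $w$. Its solution space is one-dimensional, and after scaling it has integer coefficients of size $O(m)$. Cramer's rule now gives (5.2).

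By Carathéodory's theorem, $X^*-X=\sum_i\mu_iY_i$, where $\mu_i\ge0$, the $Y_i$ are as in (5.2), and there are at most $|VK|+4k$ terms. It suffices to show that all $\mu_i<1$.

Suppose that $\mu_i\ge1$. Then $Y:=Y_i$ and $Y':=X^*-X-Y$ both lie in $\mathcal C$. At $X+Y$ and at $X+Y'$, every form in $\mathcal N$ takes a value between its values at $X$ and $X^*$. So both points lie in $\mathcal Q$, and $X+Y$ is an integer point nearer to $X^*$ than $X$ is.

For an edge $e$, let $\varphi$ and $\varphi'$ be the forms (5.1) that attain the maximum at $X+Y$ and at $X+Y'$, respectively. Since $\varphi-\varphi'$ does not have opposite signs on $Y$ and $Y'$, either $\varphi(Y')\ge\varphi'(Y')$ or $\varphi(Y)\le\varphi'(Y)$. Accordingly, $\varphi(X+Y)+\varphi'(X+Y')$ is at most $\varphi(X^*)+\varphi'(X)$ or at most $\varphi(X)+\varphi'(X^*)$.

Multiply by $a(e)\ge0$ and sum over the edges. Since $\pi$ is affine, we obtain
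$$J(X+Y)+J(X+Y')\le J(X)+J(X^*).$$
As $J(X+Y')\ge J(X^*)$, the point $X+Y$ is also an optimal integer point. This contradicts the choice of $X$. •

*Proof of Theorem 1.* For each of the $k^{O(k)}$ shapes, find $(x^*,w^*)$ by Statement 2.4, and discard the shape if it is infeasible. List the admissible integer vectors $w$ within the distance given by Lemma 5.1; there are $m^{O(k^2)}$ of them. For each, apply Theorem 3.1, with $|Z|\le2k$ and $|VT|\le4k$. The best solution found solves (2.3), and Statement 2.3 turns it into a solution of (1.2).

It remains to treat vertices that may carry only one unit of flow. They correspond to faces of $K$, which we call *narrow*. For potentials we add the condition

(5.3) $d(x_u,x_v)\le1$ for any two nodes $u,v$ on a common narrow face.

Statement 2.3 remains valid. In (i), condition (5.3) puts all nodes of a narrow face on one unit segment, so at most one unit of flow uses the corresponding vertex. In (ii), two such nodes are initially separated by at most one cut, and uncrossing preserves this.

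Condition (5.3) amounts to adding edges of capacity $1$ and cost $0$. Statements 2.4, 2.5 and 3.2 and Lemma 5.1 use neither planarity nor positivity of the costs, so they still apply.

Property (3.3), for clusters in $K$ itself, also survives. Suppose that a cluster contains some but not all nodes of a narrow face. Then $b$ lies on the image of an edge of this face. Moving the cluster to $b$ keeps the nodes of the face within the subtree that they spanned before, so (5.3) is preserved.

We must express (5.3), for roundings of $x$, in the form (3.5). If the nodes of a narrow face occupy at most one midpoint, then all roundings satisfy (5.3) on that face. Otherwise all its midpoints are at distance $\frac12$ from one whole point $b$, and its other nodes are at $b$. A rounding then satisfies (5.3) exactly when the nodes moved away from $b$ all come from the same midpoint. Two cases are possible.

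(a) *There are at least three midpoints.* Then $b$ is a vertex of $T$, and the face is a fork at $b$. There are $O(k^2)$ such faces. For each, try all of the at most $4k$ choices of the midpoint, and force the nodes at the other midpoints to $b$ by large linear terms. This multiplies the running time by $k^{O(k^2)}$.

(b) *There are exactly two midpoints, $P$ and $Q$.* Put a new node $o$ inside the face, set $x_o:=P$, and join $o$ to the nodes of the face at $P$ and $Q$. Require that a node at $P$ move away from $b$ only if $o$ does, and that a node at $Q$ move away from $b$ only if $o$ does not. Each requirement forbids one of the values $\pm1$ of $\partial\xi$ on a new edge. It is enforced by an edge term of (3.5) with a large coefficient.

The enlarged graph is plane and has $O(m)$ edges. It satisfies (3.3), because each new node has an old neighbor placed at the same point. We define the signs on this graph. Then (3.4) holds, and Lemma 4.1 completes the proof. •

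## 6. Hardness for one face

We reduce from the problem of finding the stability number $\alpha(\Gamma)$ of a connected simple cubic planar graph $\Gamma$, which is NP-hard [Mo].

For an integer function $\chi$ on the vertices of a graph, the *slack* of an edge $uv$ is $1-\chi_u-\chi_v$. We observe:

(6.1) the minimum total slack, over the integer functions on $V\Gamma$ whose slacks are all nonnegative, is $|E\Gamma|-3\alpha(\Gamma)$.

Indeed, the set $\{u:\chi_u\ge1\}$ is stable, and replacing $\chi$ by the incidence vector of this set increases no slack.

*Proof of Theorem 3(i).* Draw $\Gamma$ without crossings above the horizontal axis, with straight edges and with distinct abscissas for the vertices. From each vertex, drop a vertical segment to the axis. If this segment crosses any edges, add a second vertical segment close to it. The second segment rises from the axis, meets exactly the edges crossed by the first, and ends on the highest of them. We call all these segments *columns*.

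Insert a node at each point where a column meets the interior of an edge. This gives a subdivision $\Gamma'$ of $\Gamma$, in which each edge of $\Gamma$ has become a path with an odd number of edges. Each node of $\Gamma'$ lies on exactly one column, and adjacent nodes of $\Gamma'$ lie on different columns. Let $j_u\ge1$ be the position of $u$ on its column, counted from below, and put $R:=|V\Gamma'|$.

On each of the paths just mentioned, give weight $\omega(e):=1$ to the first, third, fifth, … edges, and weight $\omega(e):=|E\Gamma|+1$ to the others. Let $\omega_u$ be the total weight of the edges at $u$.

Form a plane graph $K$ from the following three parts.

(a) The edges $uv$ of $\Gamma'$, with cost $0$ and capacity $2R+1-j_u-j_v$.

(b) The columns, each regarded as a path that starts at its *foot* on the axis. A column edge has capacity $2$. Its cost is the sum of $\omega_u$ over the nodes $u$ above it in the column, including its upper end.

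(c) A node $o$ below the axis, joined to all the feet.

Let $G+H$ be the dual of $K$, where $EH$ consists of the edges in (c), each with demand $R$. These edges form a star in $K$ and are not bridges, so we have a one-face network. By (2.4), its optimum is the minimum cost of an integral potential in a star with legs of length $R$. The node $o$ is placed at the center, and the feet are placed at the leaves.

Put $C:=\sum_{uv\in E\Gamma'}\omega(uv)(j_u+j_v-1)$. We assert that this minimum is

$$C+|E\Gamma|-3\alpha(\Gamma). \tag{6.2}$$

Take an integral potential $x$. For $u\in V\Gamma'$, let $l_u$ be the $\ell_x$-length of the column path from the foot to $u$, and put $\chi_u:=j_u-l_u$.

For an edge $uv$ of $\Gamma'$, the feet below $u$ and $v$ are placed at distance $2R$. Hence $l_u+c(uv)+l_v\ge2R$, which says that $uv$ has nonnegative slack. Moreover,

$$a\ell_x=\sum_u\omega_ul_u=C+\sum_{uv\in E\Gamma'}\omega(uv)(1-\chi_u-\chi_v). \tag{6.3}$$

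If an edge of weight $|E\Gamma|+1$ has positive slack, then (6.3) exceeds (6.2). Suppose that all these edges have slack zero. The alternating sum of the slacks along the path replacing $uv\in E\Gamma$ is $1-\chi_u-\chi_v$. So this number is nonnegative, and it equals the contribution of the path to (6.3). By (6.1), the cost is again at least (6.2).

Conversely, let $\chi$ be the incidence vector of a maximum stable set of $\Gamma$. Extend it along each path by alternating $0$ and $1$, so that only the last edge can have nonzero slack. Place each node $u$ on the leg of its column, at distance $j_u-\chi_u$ from the leaf.

Along a column, these distances grow by $0$, $1$ or $2$ at each step. The edges of $\Gamma'$ have nonnegative slacks, so they obey their capacities. We thus have an integral potential, and by (6.3) its cost is (6.2).

All numbers in the construction are bounded by a polynomial in the size of $\Gamma$. •

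*Proof of Theorem 3(ii).* Start with the network just constructed, and delete any loops. Replace each edge $e\in EG$ by $c(e)$ parallel edges of cost $a(e)$. Replace each commodity edge by $R$ parallel copies, and remove a middle piece from each copy. Each copy leaves two pendant edges of cost zero, whose free ends form a terminal pair. All terminals lie on one face, and (6.2) is the minimum cost of edge-disjoint paths joining the pairs.

Two paths *cross* at a vertex if their edges alternate around it. Among the optimal solutions with the fewest edges, choose one with the fewest crossings. We assert that it has none.

Together with the removed pieces, the paths form closed curves on the sphere, so any two of them cross an even number of times. If two paths cross at both $u$ and $v$, exchange their parts between $u$ and $v$. The results are again simple paths, by the minimality of the number of edges. The exchange removes the two crossings, and it does not increase the number of crossings with any third path. This is a contradiction.

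Now replace each non-terminal vertex, of degree $D$, by a $D\times D$ grid of cost zero. Attach its edges, in their cyclic order, to the top row of the grid. A passage between the $i$th and $j$th edges, where $i<j$, is routed down column $i$, along row $j-i$, and up column $j$. Non-crossing passages receive vertex-disjoint routes. Conversely, contracting the grids turns vertex-disjoint paths into edge-disjoint walks of the same cost. So (6.2) is the minimum cost of vertex-disjoint paths in the new plane graph.

Finally, let $N$ exceed the number of edges of this graph, and replace each edge $e$ by a path with $Na(e)+1$ edges. The minimum number of edges in a solution, divided by $N$ and rounded down, equals (6.2). •

Thus, unless P = NP, the restriction to a fixed number of bundles cannot be dropped from our polynomial-time result, even for one face. We do not know whether the exponent of $m$ in Theorem 1 can be made independent of $k$.

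## REFERENCES

[BNZ] G. Borradaile, A. Nayyeri, and F. Zafarani, "Towards single face shortest vertex-disjoint paths in undirected planar graphs," in: *Proc. ESA 2015*, Lecture Notes in Computer Science **9294**, pp. 227-238.

[CS] É. Colin de Verdière and A. Schrijver, "Shortest vertex-disjoint two-face paths in planar graphs," *ACM Transactions on Algorithms* **7** (2) (2011).

[C+] M. Conforti, S. Fiorini, T. Huynh, G. Joret, and S. Weltge, "The stable set problem in graphs with bounded genus and bounded odd cycle packing number," in: *Proc. SODA 2020*; arXiv:1908.06300.

[CGST] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming* **34** (1986) 251-264.

[DIKM] S. Datta, S. Iyer, R. Kulkarni, and A. Mukherjee, "Shortest $k$-disjoint paths via determinants," in: *Proc. FSTTCS 2018*; arXiv:1802.01338.

[EG] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs," *Annals of Discrete Mathematics* **1** (1977) 185-204.

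[FKM] S. Fiorini, S. Kober, and C. McFarland, "Odd faces as a parameter for maximum independent set in embedded graphs," arXiv:2611.21256 (2026).

[GK] A.V. Goldberg and A.V. Karzanov, "Transitive fork environments and minimum cost multiflows," manuscript (June 1993); see also "Scaling methods for finding a maximum free multiflow of minimum cost," *Mathematics of Operations Research* **22** (1997) 90-109.

[Hi] H. Hirai, "L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem," *Discrete Optimization* **18** (2015) 1-37.

[HP] H. van der Holst and J.C. de Pina, "Length-bounded disjoint paths in planar graphs," *Discrete Applied Mathematics* **120** (2002) 251-261.

[Ka1] A.V. Karzanov, "A minimum cost maximum multiflow problem," in: *Combinatorial Methods for Flow Problems* (Inst. for Systems Studies, Moscow, 1979) pp. 138-156 (Russian).

[Ka2] A.V. Karzanov, "Multiflows and disjoint paths of minimum total cost," *Mathematical Programming* **78** (1997) 219-242.

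[MP] M. Middendorf and F. Pfeiffer, "On the complexity of the disjoint paths problem," *Combinatorica* **13** (1993) 97-107.

[Mo] B. Mohar, "Face covers and the genus problem for apex graphs," *J. Combinatorial Theory B* **82** (2001) 102-117.

[Na] G. Naves, "The hardness of routing two pairs on one face," *Mathematical Programming* **131** (2012) 49-69.

[NT] G.L. Nemhauser and L.E. Trotter, "Vertex packings: structural properties and algorithms," *Mathematical Programming* **8** (1975) 232-248.

[Sc] A. Schrijver, "Finding $k$ disjoint paths in a directed planar graph," *SIAM J. Computing* **23** (1994) 780-788.

[Seb] A. Sebő, "Integer plane multiflows with a fixed number of demands," *J. Combinatorial Theory B* **59** (1993) 163-171.

[Sey] P.D. Seymour, "On odd cuts and plane multicommodity flows," *Proc. London Mathematical Society* **42** (1981) 178-192.

[ZX] J. Zhao and M. Xiao, "Algorithms for minimum-sum disjoint paths in undirected graphs," arXiv:2612.20867 (2026).
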